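\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Interleaving Coherent Matrices: A Short Proof by Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-negative activation matrix determines two point clouds, its rows (samples) and its columns (features). Gaukstad, Vaupel, Olsen, Hermansen and Dunn showed that their Vietoris--Rips filtrations are $\epsilon^{1/2}$-interleaved when the matrix is $\epsilon$-coherent and its barycentric maps are $1$-Lipschitz. We give a simpler proof, with the same maps and the same constant. We read coherence as a bound on the cost of walking between rows and columns. By averaging, every point has a cheap two-step walk back to itself. One triangle inequality then gives the interleaving maps when used once, and the homotopies when used twice. The original proof needs affine extensions of the barycentric maps to convex hulls. Ours does not, and so it also covers matrices for which no such extension exists.
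\end{abstract}

\section{Introduction}

The activations of a neural network layer on a data set form a matrix. Its rows describe the samples and its columns describe the features, and in general the shape of one point cloud says little about the shape of the other. Gaukstad et al.~\cite{gaukstad} introduced \emph{coherence} to tie the two together. Each row weights the columns and so has a barycenter among them, and each column has a barycenter among the rows. This gives maps $\phi$ and $\psi$, and rounding to a nearest column or row gives maps $\Phi$ and $\Psi$. Their main theorem says that, for a coherent matrix with $1$-Lipschitz $\phi$ and $\psi$, the maps $\Phi$ and $\Psi$ interleave the two Vietoris--Rips filtrations.

Most of their proof goes into comparing the round trip $\Psi\Phi$ with the identity, by way of $\psi\phi$. But $\phi(r)$ is usually not a column. So $\psi$ must first be extended to the convex hull of the columns, and the extension must be both affine and $1$-Lipschitz. Is this detour needed?

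It is not. Charge a step from a row $r$ to a column $c$ the distance from $\phi(r)$ to $c$, and charge the opposite step in the same way using $\psi$. Coherence says that a random walk $r\to c\to r$ costs at most $2\epsilon^{1/2}$ on average, so some such walk costs at most that much. The walk $r\to\Phi(r)\to\Psi\Phi(r)$ obeys the same bound. The identity and the round trip are therefore objects of the same kind, and a single estimate handles both.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{A proof from one inequality.} We prove \cite[Theorem~3.12]{gaukstad} from the definitions. The affine extensions, the estimate for $\psi\phi$, the four-condition interleaving criterion and the separate calculation for the round trip all drop out.
\item \textbf{Fewer assumptions.} We evaluate $\phi$ and $\psi$ only on actual rows and columns, and need the Lipschitz condition only there. This matters because the affine extensions can fail to exist (Example~\ref{ex:affine}).
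\end{enumerate}

\subsection{Related Work}

\textbf{Coherence.}
The notion of coherence and the theorem are due to Gaukstad et al.~\cite{gaukstad}, who were motivated by Dowker duality~\cite{dowker}. Theirs is the only earlier proof we know. It bounds the rounding error (Proposition~3.9 there), bounds $\|r-\psi\phi(r)\|$ using affinity and Jensen's inequality (Proposition~3.10), and checks a four-condition criterion (Lemma~C.9). One estimate shows that $\Phi$ is simplicial. A second, longer one passes from $r$ through $\psi\phi(r)$ and $\psi\Phi(r)$ to $\Psi\Phi(r)$. We keep, and reprove, their rounding bound and their first estimate. Our observation is that the closed walk $r\to c\to r$ lets the first estimate do the remaining work as well.

\medskip\noindent\textbf{Stability of filtrations.}
Obtaining interleavings from contiguous maps is standard. In particular, Chazal, de Silva and Oudot~\cite[Sections~3 and~4]{chazal} place the identity and the round trip inside one multivalued map, and we follow that pattern. They compose a correspondence with its transpose, which contains the identity automatically. Our costs are not symmetric, and we recover the identity by averaging.

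\medskip\noindent\textbf{Inexact orbits.}
Our walks are pseudo-orbits measured by the sum of their errors, like the strong chains of Easton~\cite{easton}. That such errors at worst add up under $1$-Lipschitz maps is a familiar principle in the study of inexact iteration; see, for example, \cite{butnariu}. Proposition~\ref{prop:walks} is an instance of it.

\section{Background}

All norms are Euclidean. For a finite point set $P$ and $t\in\R$, the \emph{Vietoris--Rips complex} $\VR_t(P)$ consists of the non-empty subsets of $P$ of diameter at most $2t$. Maps $f\colon P\to Q$ and $g\colon Q\to P$ \emph{induce a $\delta$-interleaving} if they are simplicial after a shift of scale by $\delta$, and their composites are homotopic to the inclusions that shift scale by $2\delta$. Appendix~\ref{app:prel} spells this out and proves the one topological fact we use.

\section{Coherent Matrices}

We first recall the setting of \cite{gaukstad}. Let $M\in\R_+^{m\times n}$ have non-zero rows $\rR=\{r_1,\dots,r_m\}\subset\R^n$ and non-zero columns $\cC=\{c_1,\dots,c_n\}\subset\R^m$. We treat $\rR$ and $\cC$ as disjoint, even when $m=n$. \emph{Normalization kernels} turn each vector $r_i$ into a probability vector $w^{(i)}\in\R^n$, and each vector $c_j$ into a probability vector $v^{(j)}\in\R^m$. Any kernels are allowed.

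\begin{definition}
The \emph{barycentric maps} $\phi\colon\rR\to\R^m$ and $\psi\colon\cC\to\R^n$ are
\[
\phi(r_i)=\sum_j w^{(i)}_j c_j,\qquad \psi(c_j)=\sum_i v^{(j)}_i r_i .
\]
The \emph{snapping maps} $\Phi\colon\rR\to\cC$ and $\Psi\colon\cC\to\rR$ send $r$ to a column nearest to $\phi(r)$, and $c$ to a row nearest to $\psi(c)$. Ties are broken arbitrarily.
\end{definition}

Coherence involves only two kinds of distances, which we now name.

\begin{definition}
For a row $r$ and a column $c$, the \emph{steps} $r\to c$ and $c\to r$ have \emph{costs}
\[
e(r,c)=\|\phi(r)-c\|,\qquad e(c,r)=\|\psi(c)-r\| .
\]
A \emph{$k$-step walk} is a sequence $x_0\to\dots\to x_k$ alternating between rows and columns. Its cost is the sum of the costs of its steps.
\end{definition}

Thus the snapping maps take a cheapest step. Walks of small cost cannot spread a set out by much.

\begin{proposition}\label{prop:walks}
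Suppose that $\phi$ and $\psi$ are $1$-Lipschitz. Let $\sigma$ be a set of rows or a set of columns, and fix $k\ge1$. If each point of a non-empty set $\tau$ is reached from $\sigma$ by a $k$-step walk of cost at most $a$, then $\diam\tau\le\diam\sigma+2a$.
\end{proposition}

\noindent\textit{Proof sketch.} When two points each take a step, their distance grows by at most the sum of the two costs. See Appendix~\ref{app:proofs}.

\medskip
The following is \cite[Definitions~3.6, 3.7 and~3.11]{gaukstad}, written in terms of costs. Locality controls the step out, and covering controls the step back \emph{with the same weights}.

\begin{definition}\label{def:coherent}
The matrix $M$ is \emph{$\epsilon$-coherent} if, for every row $r_i$ and every column $c_j$,
\begin{align*}
\sum_{l} w^{(i)}_l\, e(r_i,c_l)^2&\le\epsilon, & \sum_{l} v^{(j)}_l\, e(c_j,r_l)^2&\le\epsilon &&\text{(locality)},\\
\sum_{l} w^{(i)}_l\, e(c_l,r_i)^2&\le\epsilon, & \sum_{l} v^{(j)}_l\, e(r_l,c_j)^2&\le\epsilon &&\text{(covering)}.
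\end{align*}
\end{definition}

\begin{theorem}\label{thm:main}
Let $M$ be $\epsilon$-coherent, and let $\phi$ and $\psi$ be $1$-Lipschitz on $\rR$ and $\cC$. Then $\Phi$ and $\Psi$ induce an $\epsilon^{1/2}$-interleaving of $\VR(\rR)$ and $\VR(\cC)$.
\end{theorem}

\noindent\textit{Proof sketch.} Let $\sigma$ be a simplex of rows. By averaging, one step of cost at most $\epsilon^{1/2}$ leads from $\sigma$ to any point of $\Phi(\sigma)$. Two steps of total cost at most $2\epsilon^{1/2}$ lead to any point of $\sigma\cup\Psi\Phi(\sigma)$. Now apply Proposition~\ref{prop:walks}. Appendix~\ref{app:proofs} gives the complete proof.

\begin{remark}
In \cite{gaukstad}, the symbols $\phi$ and $\psi$ denote affine extensions to the convex hulls of $\rR$ and $\cC$. If these exist and are $1$-Lipschitz, so are their restrictions. Hence Theorem~\ref{thm:main} contains \cite[Theorem~3.12]{gaukstad}. Larger Lipschitz constants are discussed in Appendix~\ref{app:lip}.
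\end{remark}

Our hypotheses do not imply that the extensions exist, even for the kernel used in the experiments of \cite{gaukstad}.

\begin{example}\label{ex:affine}
Let $M$ have rows $(1,0)$, $(1,1)$, $(1,2)$, and take weights proportional to the squared entries. Then $\|c_1-c_2\|=\sqrt2$ and
\[
\phi(r_i)=c_1+\lambda_i(c_2-c_1)\ \text{ with }\ \lambda=(0,\tfrac12,\tfrac45),\qquad \psi(c_1)=(1,1),\qquad\psi(c_2)=(1,\tfrac95).
\]
Both maps are $1$-Lipschitz, and $M$ is $\epsilon$-coherent when $\epsilon$ is the largest of the sums in Definition~\ref{def:coherent}. However, $r_2=(r_1+r_3)/2$ while $\lambda_2\ne(\lambda_1+\lambda_3)/2$. So $\phi$ has no affine extension.
\end{example}

\section{Discussion}

Each hypothesis has a plain role in the proof. Locality makes it cheap to leave a point, covering makes it cheap to return, and the Lipschitz condition keeps cheap walks together. The argument never uses that $\phi$ and $\psi$ are barycenters, or that the distances come from a norm. It therefore holds unchanged for finite subsets of any two metric spaces, with costs measured in those metrics. This includes the separately rescaled row and column metrics used for training in \cite{gaukstad}. The Lipschitz condition remains an assumption, but it now concerns only finitely many pairs of points.

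\begin{thebibliography}{9}

\bibitem{butnariu}
D.~Butnariu, S.~Reich and A.~J. Zaslavski.
Stable convergence theorems for infinite products and powers of nonexpansive mappings.
\emph{Numerical Functional Analysis and Optimization}, 29:304--323, 2008.

\bibitem{chazal}
F.~Chazal, V.~de~Silva and S.~Oudot.
Persistence stability for geometric complexes.
\emph{Geometriae Dedicata}, 173:193--214, 2014. arXiv:1207.3885.

\bibitem{dowker}
C.~H. Dowker.
Homology groups of relations.
\emph{Annals of Mathematics}, 56:84--95, 1952.

\bibitem{easton}
R.~Easton.
Chain transitivity and the domain of influence of an invariant set.
In \emph{The Structure of Attractors in Dynamical Systems}, Lecture Notes in Mathematics 668. Springer, 1978.

\bibitem{gaukstad}
S.~Gaukstad, M.~Vaupel, V.~K. Olsen, E.~Hermansen and B.~A. Dunn.
Learning coherent representations: A topological approach to interpretability.
arXiv:2606.02841, 2026.

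\bibitem{spanier}
E.~H. Spanier.
\emph{Algebraic Topology}. McGraw-Hill, 1966.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prel}

Homotopies refer to the usual geometric realization, in which the vertices are affinely independent.

\begin{definition}
A \emph{$\delta$-interleaving} of filtered simplicial complexes $\{K_t\}$ and $\{L_t\}$ consists of simplicial maps $f_t\colon K_t\to L_{t+\delta}$ and $g_t\colon L_t\to K_{t+\delta}$, for $t\in\R$, with two properties. They commute up to homotopy with the inclusions of the filtrations. The composites $g_{t+\delta}f_t$ and $f_{t+\delta}g_t$ are homotopic to the inclusions $K_t\subseteq K_{t+2\delta}$ and $L_t\subseteq L_{t+2\delta}$.
\end{definition}

Simplicial maps $f,g\colon K\to L$ are \emph{contiguous} if $f(\sigma)\cup g(\sigma)\in L$ for all $\sigma\in K$. Contiguous maps are homotopic~\cite{spanier}. Indeed, for each point $x$ of the realization of $K$, the points $f(x)$ and $g(x)$ lie in a common simplex, so $(1-s)f(x)+s\,g(x)$ defines a homotopy.

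\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:walks}]
For steps $r\to c$ and $r'\to c'$, the triangle inequality and the Lipschitz condition give
\begin{equation}\label{eq:step}
\|c-c'\|\le e(r,c)+\|\phi(r)-\phi(r')\|+e(r',c')\le\|r-r'\|+e(r,c)+e(r',c').
\end{equation}
The same holds for steps from columns to rows, using $\psi$. Along two $k$-step walks starting in $\sigma$, the distance therefore grows by at most the sum of their costs. For the given walks to two points of $\tau$, this sum is at most $2a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\epsilon^{1/2}$ and let $r=r_i$ be a row. A mean is at most the root mean square, so locality and covering give
\begin{equation}\label{eq:means}
\sum_j w^{(i)}_j e(r,c_j)\le\delta,\qquad \sum_j w^{(i)}_j e(c_j,r)\le\delta .
\end{equation}
A minimum is at most a mean. By the first bound, the cheapest step $r\to\Phi(r)$ costs at most $\delta$. By the sum of the two bounds, some closed walk $r\to c_j\to r$ costs at most $2\delta$. The same statements hold for columns and $\Psi$.

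Let $\sigma\in\VR_t(\rR)$, and apply Proposition~\ref{prop:walks} with $k=1$ and with $k=2$.
\begin{itemize}
\item Each point of $\Phi(\sigma)$ is reached from $\sigma$ by one step of cost at most $\delta$. Hence $\Phi(\sigma)\in\VR_{t+\delta}(\cC)$.
\item Each point of $\sigma\cup\Psi\Phi(\sigma)$ is reached from $\sigma$ by a two-step walk of cost at most $2\delta$, namely a closed walk or a walk $r\to\Phi(r)\to\Psi\Phi(r)$. Hence $\sigma\cup\Psi\Phi(\sigma)\in\VR_{t+2\delta}(\rR)$.
\end{itemize}
The same holds with rows and columns exchanged. So $\Phi$ and $\Psi$ are simplicial with shift $\delta$, and both composites are contiguous, hence homotopic, to the inclusions with shift $2\delta$. Finally, $\Phi$ and $\Psi$ commute with the inclusions because they do not depend on $t$.
\end{proof}

\section{Larger Lipschitz Constants}\label{app:lip}

This appendix is not needed for Theorem~\ref{thm:main}. Remark~3.13 of \cite{gaukstad} states, without proof, that $K$-Lipschitz barycentric maps give a $K\epsilon^{1/2}$-interleaving. We do not reproduce that statement, because it can fail for $K>1$.

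\begin{example}
Let $M$ have rows $(1,1,0,0)$ and $(0,0,1,1)$, with weights proportional to the squared entries. The two rows are at distance $2$, and the two distinct columns are at distance $\sqrt2$. The matrix is $0$-coherent, and $\phi$ and $\psi$ are mutually inverse and $\sqrt2$-Lipschitz. At $t=0.8$ the column complex is an edge and the row complex is two points, so there is no $0$-interleaving.
\end{example}

The walk argument does give a version in which the scale is stretched as well as shifted.

\begin{proposition}
Let $M$ be $\epsilon$-coherent, let $\phi$ and $\psi$ be $K$-Lipschitz with $K\ge1$, and put $\alpha(t)=Kt+\epsilon^{1/2}$. For $t\ge0$, the maps $\Phi$ and $\Psi$ are simplicial from scale $t$ to scale $\alpha(t)$. Their composites are contiguous to the inclusions from scale $t$ to scale $\alpha(\alpha(t))$.
\end{proposition}

\begin{proof}
Write $\delta=\epsilon^{1/2}$. Snapping steps still cost at most $\delta$, and \eqref{eq:step} holds with $K\|r-r'\|$ in place of $\|r-r'\|$. This gives the first claim. Now charge a walk $x\to y\to z$ the amount $Ke(x,y)+e(y,z)$. The walk $r\to\Phi(r)\to\Psi\Phi(r)$ is charged at most $(K+1)\delta$, and by \eqref{eq:means} so is some closed walk at $r$. For $\sigma\in\VR_t(\rR)$, two uses of the modified \eqref{eq:step} give
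\[
\diam\bigl(\sigma\cup\Psi\Phi(\sigma)\bigr)\le2K^2t+2(K+1)\delta=2\alpha(\alpha(t)).
\]
The argument for columns is symmetric.
\end{proof}

\end{document}
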